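# Smoothed Value-at-Risk: A Short Proof of the Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The historical Value-at-Risk (V@R) of a portfolio is determined by an order statistic of finitely many functions. Gaivoronski and Pflug replaced this order statistic by a weighted average, with weights built from a smoothed step function. Their main theorem says that, for twice continuously differentiable functions and under four conditions on the smoothed step, the average is twice continuously differentiable and converges pointwise to the order statistic. We prove this theorem from one inequality, with no auxiliary lemma and with one of the four conditions weakened.

An appendix gives an independent short proof of their bound on the cost of evaluation. For their cubic spline and $N$ given function values, $\frac34N^3+10N^2$ arithmetic operations suffice.

## 1 Introduction

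Value-at-Risk (V@R) measures the risk of a portfolio by a quantile of its loss. When the quantile is taken from a finite sample, it is in general neither convex nor differentiable in the portfolio weights. Gaivoronski & Pflug (2005) therefore introduced the smoothed V@R (SV@R), which can be minimized by ordinary nonlinear programming methods. The method rests on their Theorem 2, which states that the approximation is smooth and converges as the smoothing parameter tends to zero.

The purpose of this paper is to simplify the proof of that theorem. The original proof first establishes an exact representation of the order statistic by indicator functions. It then shows that the smoothed formula converges to this representation, coefficient by coefficient. We subtract the order statistic before taking any limit. Each term of the resulting error either is zero or contains a factor tending to zero. Neither the representation nor the limits of the coefficients are then needed.

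Other ways of smoothing quantiles and related functions can be found in Pang & Leyffer (2004), Todd (2018) and Bao, Bucht & Schnelli (2026). They concern different approximating functions. For SV@R itself, the only proof we know is the original one, and our comparison is with it.[^1] We borrow its lower bound on the sum of the weights. Estimating a weighted average by the weighted distances to its intended limit is a standard device, familiar from Bernstein's proof of the Weierstrass theorem.

A second aim is to simplify the proof of the operation count in Theorem 5 of Gaivoronski & Pflug (2005). For this we read the weights as coefficients of a product of linear polynomials. The technique is well known: see Barlow & Heidtmann (1984) and Rushdi (1986) in reliability theory, and Berrada, Zisserman & Kumar (2018) in classification. Closest to our setting is the recursion by which Taylor, Guiver, Robertson & Minka (2008) obtain rank distributions from smoothed pairwise comparisons.

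Section 2 defines SV@R, and section 3 contains the whole proof of the main theorem. Section 4 compares it with the original proof, and section 5 is a summary. The computational results, which the main theorem does not use, are in the Appendix.

[^1]: The thesis of Schachinger (2018) is also devoted to smoothing V@R. We have not been able to examine its full text.

## 2 Historical V@R and its smoothing

Let $f_1,\dots,f_N$ be real functions on $X\subseteq\mathbb R^n$, and fix an integer $k$ with $0\le k\le N-1$. Denote by $F(k,x)$ the entry in position $k+1$ when $f_1(x),\dots,f_N(x)$ are listed in nonincreasing order. Equal values are allowed.

In the portfolio problem, $\xi^1,\dots,\xi^N$ are observed return vectors with mean $e$, and $f_i(x)=-x^T\xi^i$ is the loss of portfolio $x$ in observation $i$. The historical V@R at confidence level $1-\alpha$ is $x^Te+F(\lfloor\alpha N\rfloor,x)$.

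By a *pair* $(i,\Lambda)$ we mean an index $i$ together with a set $\Lambda\subseteq\{1,\dots,N\}\setminus\{i\}$ of exactly $k$ elements. Given functions $\varphi_\epsilon:\mathbb R\to\mathbb R$, $\epsilon>0$, the weight of a pair is

$$w^\epsilon_{i,\Lambda}(x)=\prod_{j\in\Lambda}\varphi_\epsilon\big(f_i(x)-f_j(x)\big)\prod_{j\notin\Lambda\cup\{i\}}\varphi_\epsilon\big(f_j(x)-f_i(x)\big), \tag{1}$$

where an empty product equals 1. The smoothed order statistic is the weighted average over all pairs:

$$F_\epsilon(k,x)=\frac{\sum_{(i,\Lambda)}w^\epsilon_{i,\Lambda}(x)\,f_i(x)}{\sum_{(i,\Lambda)}w^\epsilon_{i,\Lambda}(x)}. \tag{2}$$

This is the function defined by equations (26)–(27) of Gaivoronski & Pflug (2005). Their coefficients are $c_i^\epsilon(x)=\sum_\Lambda w^\epsilon_{i,\Lambda}(x)$.

## 3 Smoothness and convergence of SV@R

**Theorem 1** *Suppose that $f_1,\dots,f_N$ are of class $C^2$ and that the following conditions hold.*

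*1. Each $\varphi_\epsilon$ is of class $C^2$.*

*2. For each $z\le0$, $\varphi_\epsilon(z)$ stays bounded as $\epsilon\to0$.*

*3. For each $z>0$, $\varphi_\epsilon(z)\to0$ as $\epsilon\to0$.*

*4. Each $\varphi_\epsilon$ is nonnegative, and there is a constant $\varkappa_0>0$ such that $\varphi_\epsilon(z)\ge\varkappa_0$ whenever $\epsilon>0$ and $z\le0$.*

*Then $F_\epsilon(k,\cdot)$ is well defined and of class $C^2$ for each $\epsilon>0$, and $\lim_{\epsilon\to0}F_\epsilon(k,x)=F(k,x)$ for each $x\in X$.*

**Proof.** Fix $x$. Call a pair $(i,\Lambda)$ *sorted* if no argument of $\varphi_\epsilon$ in (1) is positive. This says that the values $f_j(x)$ can be listed in nonincreasing order with the $k$ indices of $\Lambda$ first and $i$ next. Hence a sorted pair exists, and every sorted pair has $f_i(x)=F(k,x)$.

By condition 4, all weights are nonnegative and a sorted pair has weight at least $\varkappa_0^{N-1}$. So the denominator of (2) is at least $\varkappa_0^{N-1}$ at every $x$, and $F_\epsilon(k,\cdot)$ is $C^2$ as a quotient of $C^2$ functions. Subtracting $F(k,x)$ from (2) gives

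$$\big|F_\epsilon(k,x)-F(k,x)\big|\le\varkappa_0^{1-N}\sum_{(i,\Lambda)}w^\epsilon_{i,\Lambda}(x)\,\big|f_i(x)-F(k,x)\big|. \tag{3}$$

Sorted pairs contribute zero to this finite sum. The weight of any other pair tends to zero, because one of its factors does so by condition 3 and the rest stay bounded by conditions 2 and 3. $\square$

## 4 Comparison with the original proof

*1. Strength of the statement.* Theorem 2 of Gaivoronski & Pflug (2005) has the same conclusion for the same function. It assumes conditions 1, 3 and 4, and in place of condition 2 it requires $\varphi_\epsilon(z)\to1$ for each $z\le0$. It is therefore a special case of Theorem 1. The weaker condition also admits the logistic function $\varphi_\epsilon(z)=1/(1+e^{z/\epsilon})$, with $\varkappa_0=1/2$. The original statement excludes this function because $\varphi_\epsilon(0)=1/2$.

*2. Steps removed.* The original argument has four parts.

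- (a) It associates a region of $\mathbb R^n$ with each pair and forms unsmoothed coefficients from the indicators of these regions.
- (b) It proves, as Lemma 1, that these coefficients represent $F(k,x)$ exactly. This is done by counting indices, separately for values above and below $F(k,x)$.
- (c) It bounds the smoothed denominator from below and deduces smoothness.
- (d) It identifies the limit of each weight with an indicator, and then passes to the limit in the coefficients, in their sum and in the quotient.

We keep (c). Parts (a) and (b) are dropped, and (d) is replaced by the estimate (3).

*3. Why they can be removed.* When several values tie at $F(k,x)$, there are several sorted pairs. The original proof tracks the limiting weight of each. In (3) all of these weights are multiplied by zero, so their number and their limits are irrelevant. The only fact about $F(k,x)$ that we use is its definition.

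The original Lemma 1 now follows as a by-product. Inequality (3) needs only condition 4, so we may take $\varphi_\epsilon$ to be the indicator of $(-\infty,0]$. Every term on the right is then zero.

## 5 Summary

We proved the SV@R approximation theorem of Gaivoronski and Pflug by estimating the error directly. Sorting the function values gives a pair whose weight keeps the denominator away from zero, and every pair that contributes to the error has a weight tending to zero. The proof covers all ranks, all ties and all smoothing functions allowed by the original theorem.

## 6 Appendix: computation of SV@R

Fix $x$ and $\epsilon>0$, and abbreviate $f_i=f_i(x)$ and $F=F(k,x)$. Consider the polynomial

$$P_i(t)=\prod_{j\ne i}\Big(\varphi_\epsilon(f_j-f_i)+t\,\varphi_\epsilon(f_i-f_j)\Big). \tag{4}$$

Choosing the second summand exactly for $j\in\Lambda$ produces the term $w^\epsilon_{i,\Lambda}(x)\,t^k$. Thus $c_i^\epsilon(x)$ is the coefficient of $t^k$ in $P_i$.

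The first consequence is Lemma 3 of Gaivoronski & Pflug (2005), together with the uniform error bound that it implies.

**Lemma 2** *Suppose that condition 4 holds and that $\varphi_\epsilon(z)=0$ for $z>\epsilon$. Then $c_i^\epsilon(x)=0$ whenever $|f_i-F|>\epsilon$. Consequently $|F_\epsilon(k,x)-F(k,x)|\le\epsilon$ for all $x\in X$.*

**Proof.** If $f_i<F-\epsilon$, the factors of (4) with $f_j\ge F$ are multiples of $t$. There are at least $k+1$ of them, so $t^{k+1}$ divides $P_i$.

If $f_i>F+\epsilon$, the factors with $f_j\le F$ are constants. There are at least $N-k$ of them, so $P_i$ has degree less than $k$.

In both cases the coefficient of $t^k$ is zero. Hence (2) is a convex combination of numbers within $\epsilon$ of $F$. $\square$

For computation, Gaivoronski and Pflug use the following cubic spline, written here in the variable $u=z/\epsilon$:

$$\varphi_\epsilon(z)=\begin{cases}1, & u\le0,\\ 1-\frac{16}3u^3, & 0\le u\le\frac14,\\ \frac56+2u-8u^2+\frac{16}3u^3, & \frac14\le u\le\frac34,\\ \frac{16}3(1-u)^3, & \frac34\le u\le1,\\ 0, & u\ge1.\end{cases} \tag{5}$$

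We adopt their measure of cost. It counts the arithmetic operations performed once $f_1,\dots,f_N$ are known, and ignores comparisons and memory operations.

**Theorem 3** *Suppose that condition 4 holds and that one value of $\varphi_\epsilon$ costs at most $T$ operations. Then $F_\epsilon(k,x)$ can be computed from $f_1,\dots,f_N$ in*

$$S\le3N(k+1)(N-k)+(T+1)N(N-1) \tag{6}$$

*operations. For the spline (5), $S\le\frac34N^3+10N^2$.*

**Proof.** The numbers $\varphi_\epsilon(f_i-f_j)$, $i\ne j$, cost at most $(T+1)N(N-1)$ operations in total.

Fix $i$ and write the factors of (4) as $a_m+b_mt$, $m=1,\dots,N-1$. For $0\le r\le k$ and $0\le s\le N-1-k$, let $p(r,s)$ be the coefficient of $t^r$ in the product of the first $r+s$ factors. Then $p(0,0)=1$, and every other entry satisfies

$$p(r,s)=a_{r+s}\,p(r,s-1)+b_{r+s}\,p(r-1,s),$$

where entries with a negative argument are zero. So $c_i^\epsilon(x)=p(k,N-1-k)$ costs at most $3(k+1)(N-k)-3$ operations. Once all $N$ coefficients are known, the quotient $\sum_ic_i^\epsilon(x)f_i\big/\sum_ic_i^\epsilon(x)$ costs $3N-1$ more. Adding these counts gives (6).

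For (5), one division and Horner's rule give $T=7$. Since $(k+1)(N-k)\le(N+1)^2/4$,

$$S\le\tfrac34N(N+1)^2+8N(N-1)\le\tfrac34N^3+10N^2.\qquad\square$$

Theorem 5 of Gaivoronski & Pflug (2005) asserts, for the spline (5), that $S\le(1+\rho_N)N^3$, where $\rho_N\to0$, $\rho_N\le15$ and $\rho_N$ is independent of the dimension of $x$. It follows from Theorem 3 with $\rho_N=10/N$, without their Lemmas 3 and 4 or their Algorithm 1. This is a comparison of worst-case bounds; we have not compared running times.
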